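# A Short Convergence Proof for Some Minimax Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Demjanov showed in 1968 that every limit point of his descent method for the maximum of finitely many continuously differentiable functions is stationary. We derive this from the definition of the derivative in one chain of inequalities. The idea is to examine one point of the search ray, at a step length of about the square root of the distance from the iterate to the limit point. No uniform estimate of remainders and no limiting direction are needed.

The same computation gives stationarity of limit points for his variants on the whole space, on compact convex sets, and under smooth inequality constraints, where an infeasible limit point is stationary for the constraint violation. An example shows that his assertion for nonconvex compact sets fails when his search cones are read as solid cones.

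---

We are concerned with the methods proposed by Demjanov [1] for minimizing

$$\varphi(x)=\max_{1\le i\le N} f_i(x).$$

We take the main result of [1] to be its Theorem 2, the convergence theorem for the basic method on Euclidean space $E_n$. Section 2 gives a complete proof that uses only the definitions of Section 1, and then compares it with earlier arguments. Sections 3 and 4 extend the proof to Theorems 3, 6 and 7 of [1], the first of these understood as a statement about limit points. Section 5 contains the example, which concerns Theorem 5 of [1]. We do not treat the continuous-time method.

## 1. NOTATION

The functions $f_i$ are real and continuous, $f_i'$ denotes a gradient, and $(\cdot,\cdot)$ is the scalar product. "Continuously differentiable on $D$" means differentiable at each point of $D$, with a gradient that is continuous on $D$.

Call $\varphi(y)-f_i(y)$ the *gap* of the index $i$ at $y$. For $\epsilon\ge0$ and a nonempty set $J$ of indices, put

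$$R_\epsilon(y)=\{i\mid \varphi(y)-f_i(y)\le\epsilon\},\qquad R(y)=R_0(y),\qquad \chi_J(y,g)=\max_{i\in J}\,(f_i'(y),g).$$

The point $y$ is *stationary* if

$$\chi_{R(y)}(y,g)\ge0\qquad\text{whenever }\|g\|\le1. \tag{1.1}$$

This is condition (2.1) of [1]. Each method below stops if it reaches a stationary point of its problem, so only infinite sequences of iterates need discussion.

## 2. THE BASIC METHOD OF SUCCESSIVE APPROXIMATIONS

**Method 1** ([1], Section 3). At the iterate $y_l$, consider the sets $R_\epsilon(y_l)$, $\epsilon\ge0$, of which at most $N$ are distinct. For each such set $J$, choose a direction $g$ minimizing $\chi_J(y_l,g)$ on the unit ball, and form the ray $\{y_l+\alpha g\mid\alpha\ge0\}$. The next iterate $y_{l+1}$ minimizes $\varphi$ on the union of these rays.

**THEOREM 1** ([1], Theorem 2). *Let the $f_i$ be continuous on $E_n$ and continuously differentiable on $D=\{x\mid\varphi(x)\le\varphi(y_1)\}$. Then every limit point of a sequence generated by Method 1 is stationary.*

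In [1] the set $D$ is also assumed bounded. This guarantees that the minima on the rays are attained and that limit points exist. We make no other use of it.

*Proof.* Let $y$ be a limit point and $I=R(y)$. The values $\varphi(y_l)$ do not increase, so all of them are at least $\varphi(y)$. Hence $\varphi\ge\varphi(y)$ on every ray searched.

Let $l$ run through a subsequence with $y_l\to y$. The gaps at $y_l$ tend to zero for $i\in I$ and to positive limits for $i\notin I$. So for large $l$, the set $I$ is one of those used at $y_l$. Let $g_l$ be its direction, and put

$$\alpha_l=\|y_l-y\|^{1/2}+1/l,\qquad z_l=y_l+\alpha_lg_l=y+\alpha_lg_l+o(\alpha_l). \tag{2.1}$$

Then for every $g$ in the unit ball,

$$
\begin{aligned}
0\le\frac{\varphi(z_l)-\varphi(y)}{\alpha_l}
&=\max_{i\in I}\frac{f_i(z_l)-f_i(y)}{\alpha_l}
=\chi_I(y_l,g_l)+o(1)\\
&\le\chi_I(y_l,g)+o(1)\longrightarrow\chi_I(y,g).
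\end{aligned}\tag{2.2}
$$

The first equality holds for large $l$ because $z_l\to y$. The second follows from (2.1), the differentiability of $f_i$ at $y$, and $f_i'(y_l)\to f_i'(y)$. The last inequality is the choice of $g_l$. This proves (1.1). ∎

*Remark 1.* The observation that $I$ is eventually one of the sets used is Demjanov's ([1], (3.4)–(3.5)). The simplification lies in what follows it, for which two routes are familiar.

- **Uniform decrease.** The proof in [1] supposes $y$ nonstationary and expands the $f_i$ about each iterate. It finds a common interval of steps on which the inactive functions stay inactive, bounds the remainders uniformly in the iterate and the direction, and deduces a fixed decrease of $\varphi$. Polak's algorithm model [3] is organized around such a decrease, which has to be verified for each method.
- **Closedness.** The shortest alternative known to us is Zangwill's argument [4], written out for this method. One extracts a second subsequence on which the directions converge. One passes to the limit in the direction problem and, at a fixed step, in the line search. Finally one lets the step tend to zero, using the formula for the directional derivative of $\varphi$.

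Tying the step to $\|y_l-y\|$ removes the uniform estimates from the first route, and the second subsequence and repeated limit from the other. What remains is no longer than the derivation of the directional derivative formula alone, which is the same computation with $y_l=y$ and $g_l=g$.

Balancing two small quantities by a square root is a common device, familiar for instance from Ekeland's principle [5]. We have not seen it used for these methods. For a survey of the methods see [2], and for a recent general framework for stabilized descent directions see [6].

*Remark 2.* The proof allows the following changes.

1. The tolerances $\epsilon$ may be restricted to any fixed set containing arbitrarily small positive numbers, since a single positive tolerance below all the positive gaps at $y$ suffices. This is the kind of restriction made in Methods 1a and 1b of [1].
2. The steps may be restricted to any fixed set containing $0$ and arbitrarily small positive numbers. Choose positive $\alpha_l$ in that set, tending to zero so slowly that $\|y_l-y\|=o(\alpha_l)$.
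3. The directions need minimize $\chi_J(y_l,\cdot)$ only up to errors tending to zero.
4. The space $E_n$ may be replaced by any normed space, with Fréchet derivatives and limit points in norm, since no compactness was used.

*Remark 3.* Two facts established above do not depend on the method. Let $y_l\to y$ in $D$, let $I=R(y)$, and let $\alpha_l$ be as in (2.1). For each sufficiently small fixed $\epsilon>0$,

$$R_\epsilon(y_l)=I\quad\text{for large }l. \tag{2.3}$$

For every bounded sequence $\{g_l\}$, the two equalities in (2.2) give

$$\varphi(y_l+\alpha_lg_l)=\varphi(y)+\alpha_l\,\chi_I(y_l,g_l)+o(\alpha_l). \tag{2.4}$$

*Remark 4.* We have not needed the higher-order expansion (1.11)–(1.12) of [1], but it too has a short proof. For $f_i$ of class $C^m$ near $y$, let $p_i(\alpha)$ be the Taylor polynomial of order $m$ of $f_i(y+\alpha g)$. Then $\varphi(y+\alpha g)=\max_i p_i(\alpha)+o(\alpha^m)$. For small $\alpha>0$, the largest of finitely many polynomials is the one whose coefficients, read from the constant term, are lexicographically greatest. The expansion in [1] lists these coefficients.

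## 3. METHODS WITH ONE SEARCH PER STEP

Let $\Omega$ be either $E_n$ or a compact convex set. Let $G(y)$ be the unit ball in the first case and $\Omega-y$ in the second. A point $y\in\Omega$ is *stationary on $\Omega$* if $\chi_{R(y)}(y,g)\ge0$ for all $g\in G(y)$.

Fix $\mu>0$ and $\bar\epsilon>0$. A tolerance $\epsilon$ *passes* at $y_l$ if

$$\min_{g\in G(y_l)}\chi_{R_\epsilon(y_l)}(y_l,g)\le-\mu\epsilon. \tag{3.1}$$

Let $\epsilon_l$ be the largest passing tolerance in one of two lists:

- (A) the numbers $\bar\epsilon,\ \bar\epsilon/2,\ \bar\epsilon/4,\dots$;
- (B) the gaps at $y_l$.

At a nonstationary point all sufficiently small tolerances pass, including $0$, so $\epsilon_l$ exists. Put $J_l=R_{\epsilon_l}(y_l)$, and let $\bar g_l$ attain the minimum in (3.1) for $\epsilon=\epsilon_l$.

**Method 2** ($\Omega=E_n$). Use either list, and obtain $y_{l+1}$ by minimizing $\varphi$ on the ray from $y_l$ in the direction $\bar g_l$. Lists (B) and (A) give Methods 2 and 2a of [1], Section 3, respectively.

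**Method 3** ($\Omega$ compact and convex, $y_1\in\Omega$). Use list (A). Let $x_l(\alpha)$ minimize $\chi_{J_l}(y_l,x-y_l)$ over the points $x\in\Omega$ with $\|x-y_l\|\le\alpha$, and fix $\alpha^*>0$. Obtain $y_{l+1}$ by minimizing $\varphi$ on one of the following:

- (a) the segment $[y_l,y_l+\bar g_l]$;
- (b) the set $\{x_l(\alpha)\mid\alpha\ge0\}$;
- (c) the segment $[y_l,x_l(\alpha^*)]$.

These are the three methods of [1], Section 7. Its parameters $\epsilon$ and $\rho=\mu\epsilon$ are halved together, as the proof there presupposes.

**THEOREM 2** (cf. [1], Theorems 3 and 6). *Let the $f_i$ be continuous on a neighborhood of $\Omega$ and continuously differentiable on $D=\{x\in\Omega\mid\varphi(x)\le\varphi(y_1)\}$. Then every limit point of a sequence generated by Method 2 or Method 3 is stationary on $\Omega$.*

*Proof.* Let $y_l\to y$ along a subsequence, and let $I=R(y)$. As before, $\varphi\ge\varphi(y)$ at every point searched. Suppose that $\chi_I(y,g)<0$ for some $g\in G(y)$. Fix $\epsilon$ in list (A) so small that (2.3) holds and $\chi_I(y,g)<-\mu\epsilon$. Inserting $g$ in (3.1), or $g+y-y_l$ for Method 3, shows that $\epsilon$ passes for large $l$. We claim that then

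$$J_l\supset I,\qquad \chi_{J_l}(y_l,\bar g_l)\le-\mu\epsilon. \tag{3.2}$$

This is immediate if $\epsilon_l\ge\epsilon$. Otherwise list (B) is in use. The largest gap not exceeding $\epsilon$ defines the same set $I$ as $\epsilon$ does, so it passes and must equal $\epsilon_l$. Thus $J_l=I$, and (3.2) again holds.

For Methods 2 and 3(a), take $g_l=\bar g_l$. For 3(b) and 3(c), put $d=\max\{\operatorname{diam}\Omega,\alpha^*\}$. When $0<\alpha\le d$, the point $y_l+(\alpha/d)\bar g_l$ is admissible in the problem defining $x_l(\alpha)$, so (3.2) gives

$$\chi_I\Bigl(y_l,\frac{x_l(\alpha)-y_l}{\alpha}\Bigr)\le-\frac{\mu\epsilon}{d}.$$

Take $g_l=(x_l(\alpha)-y_l)/\alpha$, with $\alpha=\alpha_l$ in case (b) and $\alpha=\alpha^*$ in case (c).

In every case $\{g_l\}$ is bounded and, for large $l$, the point $y_l+\alpha_lg_l$ is searched and $\chi_I(y_l,g_l)$ stays below a negative constant. By (2.4), $\varphi(y_l+\alpha_lg_l)<\varphi(y)$ for large $l$, a contradiction. ∎

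*Remark 5.* That a fixed tolerance passes near a nonstationary point is the usual argument for such rules (see [1], proof of Theorem 6, and [3]).

*Remark 6.* Theorem 3 of [1] speaks of convergence of the sequence, and this has to be understood in the sense of limit points. For $N=1$, Method 2 is steepest descent with exact line search. Bolte and Pauwels ([7], Section 5.3 of the arXiv version) give a smooth, convex, coercive function on the plane for which that method produces a bounded sequence with no limit.

## 4. PROBLEMS WITH INEQUALITY CONSTRAINTS

Let $h=\max_j h_j$ for finitely many functions $h_j$, let $h^+=\max\{h,0\}$, and let $\Omega=\{x\mid h(x)\le0\}$. Fix positive numbers $\epsilon,\mu,\rho,\kappa$. For $t\ge0$ put

$$P_t(y)=\begin{cases}R_{t\epsilon}(y)&\text{if }h(y)\le t\mu,\\ \varnothing&\text{otherwise,}\end{cases}\qquad Q_t(y)=\{j\mid h^+(y)-h_j(y)\le t\mu\},$$

$$\sigma_t(y,g)=\max\Bigl\{\max_{i\in P_t(y)}(f_i'(y),g),\ \ \kappa\max_{j\in Q_t(y)}(h_j'(y),g)\Bigr\},$$

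where an empty maximum is $-\infty$. The stationarity condition is now

$$\sigma_0(y,g)\ge0\qquad\text{whenever }\|g\|\le1. \tag{4.1}$$

For $y\in\Omega$ this is condition (5.2) of [1]. For $y\notin\Omega$ it says that $y$ is stationary for $h$. These are the two conclusions of Theorem 7 of [1].

**Method 4** ([1], Section 8). Start at any $y_1\in E_n$. If $y_l$ violates (4.1), let $t_l$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

$$\min_{\|g\|\le1}\sigma_t(y_l,g)\le-t\rho,$$

and let $g_l$ attain this minimum for $t=t_l$. Such a $t$ exists because $\sigma_t(y_l,\cdot)=\sigma_0(y_l,\cdot)$ for small $t$. On the ray from $y_l$ in the direction $g_l$, choose $y_{l+1}$ to minimize

- (i) $\varphi$ subject to $h\le0$, if $y_l\in\Omega$;
- (ii) $h$, if $y_l\notin\Omega$ and $P_{t_l}(y_l)=\varnothing$;
- (iii) $\max\{\varphi-\varphi(y_l),\,h-h(y_l)\}$ otherwise.

For related methods of feasible directions see [8] and [9].

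**THEOREM 3** ([1], Theorem 7). *If the $f_i$ and $h_j$ are continuously differentiable on $E_n$, then every limit point of a sequence generated by Method 4 satisfies (4.1).*

*Proof.* Let $y_l\to y$ along a subsequence, and suppose that $\sigma_0(y,g)<0$ with $\|g\|\le1$. Fix $t\in\{1,\frac12,\dots\}$ so small that $\sigma_0(y,g)<-t\rho$ and, as in (2.3), $P_t(y_l)=P_0(y)$ and $Q_t(y_l)=Q_0(y)$ for large $l$. Then $t_l\ge t$ for large $l$.

Consequently $(h_j'(y_l),g_l)\le-t\rho/\kappa$ for $j\in Q_0(y)$. Unless the step is of type (ii), we also have $(f_i'(y_l),g_l)\le-t\rho$ for $i\in R(y)$. Take $\alpha_l$ and $z_l$ from (2.1), and apply (2.4) to $h$ and to $\varphi$. For some $c>0$ and all large $l$ we get

$$h(z_l)\le h^+(y)-c\alpha_l,\qquad \varphi(z_l)\le\varphi(y)-c\alpha_l, \tag{4.2}$$

the second inequality being asserted only for types (i) and (iii). If $h(y)<0$, the first holds simply by continuity.

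Suppose that some iterate lies in $\Omega$. Then all later steps are of type (i), so $h^+(y)=0$ and $\varphi(y_{l+1})\ge\varphi(y)$ for large $l$. By (4.2), $z_l$ is feasible and has a smaller value than $y_{l+1}$, which is impossible.

Otherwise the values of $h$ are positive and nonincreasing along the whole sequence, so $h(y_{l+1})\ge h(y)=h^+(y)$. But for large $l$, a step of type (ii) gives $h(y_{l+1})\le h(z_l)<h(y)$. A step of type (iii) gives

$$
\begin{aligned}
h(y_{l+1})&\le h(y_l)+\max\{\varphi(z_l)-\varphi(y_l),\ h(z_l)-h(y_l)\}\\
&\le h(y)-c\alpha_l+O(\|y_l-y\|)<h(y),
\end{aligned}
$$

since $\|y_l-y\|=o(\alpha_l)$. Either is a contradiction. ∎

## 5. MINIMIZATION ON NONCONVEX COMPACT SETS

Theorem 5 of [1] concerns a compact set $\Omega$ satisfying its Condition A. That condition asks that every tangent direction can be followed for a positive distance within $\Omega$, inside any cone around the direction. A point is stationary if no tangent direction has negative slope.

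The method of [1], Section 6, selects the steepest unit tangent direction $g_l$ among those that can be followed for a prescribed distance, which is at most a parameter $\bar\delta$. For each $\alpha\ge0$ it considers the points $x\in\Omega$ that lie in a cone with vertex $y_l$ and axis $g_l$ and satisfy $(g_l,x-y_l)=\alpha$. The one nearest to $y_l+\alpha g_l$ is a trial point, and $y_{l+1}$ is the best trial point.

We read the cone as solid, so that it contains its axis. The equality sign printed in its definition would make all the candidates for a given $\alpha$ equally near. On this reading, limit points need not be stationary.

**Example.** In $E_3$ let $N=1$, $\bar\delta=1$, $y_1=(2,1,0)$, and

$$\varphi(u,v,w)=u^2+2v^2-w,$$

$$\Omega=\{u^2+v^2\le100,\ w=0\}\ \cup\ \{u=v=0,\ 0\le w\le1\}.$$

Thus $\Omega$ is a disk with a vertical segment attached at its center. Every tangent direction is the initial velocity of a smooth arc in $\Omega$, so Condition A holds. We claim that

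$$y_l=3^{1-l}\,\bigl(2,\,(-1)^{l-1},\,0\bigr). \tag{5.1}$$

At such a point the tangent directions are the horizontal ones, and each can be followed for a distance greater than $1$. Hence $g_l=-(1,(-1)^{l-1},0)/\sqrt2$.

While $y_l+\alpha g_l$ lies in the disk, it is itself the trial point. Minimizing the quadratic on this part of the ray gives $\alpha=4\sqrt2\cdot3^{-l}$, which is the next point of (5.1). Once the ray has left the disk, we have $\alpha>7$. Any trial point $x$ then satisfies $(g_l,x)>4$, so it lies in the disk and $\varphi(x)>16>\varphi(y_l)$. This proves (5.1).

The iterates converge to the origin. There $(0,0,1)$ is a tangent direction with slope $-1$, so the origin is not stationary.

*Remark 7.* The step that fails in [1] is in Case (2) of the proof of Theorem 5, where a direction tangent at the limit point is treated as tangent at nearby iterates. Levin, Kileel and Boumal [10] call the underlying phenomenon an *apocalypse*. Our example adapts the pattern of their example for matrices of bounded rank ([10], Section 2.2).

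## REFERENCES

1. V. F. Demjanov. Algorithms for some minimax problems. *J. Comput. System Sci.* **2**, 342–380 (1968).
2. V. F. Dem'yanov and V. N. Malozemov. On the theory of non-linear minimax problems. *Russian Math. Surveys* **26**, no. 3, 57–115 (1971).
3. E. Polak. "Computational Methods in Optimization: A Unified Approach." Academic Press, New York, 1971.
4. W. I. Zangwill. "Nonlinear Programming: A Unified Approach." Prentice-Hall, Englewood Cliffs, 1969.
5. I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* **47**, 324–353 (1974).
6. H. Li and Y. Cui. Subgradient regularization: a descent-oriented subgradient method for nonsmooth optimization. arXiv:2505.07143 (2025).
7. J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* **195**, 553–603 (2022); arXiv:2001.07999.
8. G. Zoutendijk. "Methods of Feasible Directions." Elsevier, Amsterdam, 1960.
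9. E. Polak, R. Trahan, and D. Q. Mayne. Combined phase I–phase II methods of feasible directions. *Math. Programming* **17**, 61–73 (1979).
10. E. Levin, J. Kileel, and N. Boumal. Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. *Math. Program.* **199**, 831–864 (2023); arXiv:2107.03877.
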